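# Sharp lower bounds for the Sobolev norm of copulas under finite-to-one dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ and $Y$ be continuous random variables with copula $C$. Siburg and Stoimenov proved that the squared Sobolev norm $\|C\|^2$ is at least $2/3$ in general, at least $5/6$ under complete dependence, and equal to $1$ under mutual complete dependence. We show that these are three cases of one sharp inequality. If $Y$ takes on average at most $m$ values given $X$, and $X$ on average at most $n$ values given $Y$, then $\|C\|^2\ge 2/3+(\kappa(m)+\kappa(n))/6$, and we find all copulas attaining the bound. Here $\kappa(n)$ is the minimum of a convex functional on the line. We compute it for $n\le2$ and prove that $\kappa(n)\sim1/(2n^2)$.

If $Y=f(X)$, where $f$ is continuous on an interval and $Y$ has on average $n$ preimages, then $\|C\|^2\ge5/6+1/(6n^2)$. This bound is attained for every integer $n$, for instance by a Chebyshev polynomial of an arcsine variable.

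*Key words:* Measure of dependence, Complete dependence, Copula, Sobolev norm, Chatterjee's rank correlation

*MSC:* primary 62H20; secondary 62H05, 60E15.

## 1 Introduction

Consider two random variables $X$ and $Y$ with continuous distribution functions and copula $C$. One calls $Y$ *completely dependent* on $X$ if $Y=f(X)$ a.s. for a Borel function $f$. The two are *mutually completely dependent* (m.c.d.) if each is completely dependent on the other. Siburg and Stoimenov [14] based their measure of dependence $\omega(X,Y)=(3\|C\|^2-2)^{1/2}$ on the Sobolev norm

$$\|C\|^2=\int_{[0,1]^2}|\nabla C|^2\,d\lambda .$$

Their main result [14, Theorem 9] states that $\|C\|^2\in[2/3,1]$, that the endpoints characterize independence and mutual complete dependence, and that complete dependence forces $\|C\|^2\ge5/6$.

The last bound treats all functions alike. It can be approached, for example by the maps $2^kx \bmod 1$ (cf. [16]), but it is never attained. It does not reflect that $X^2$ leaves two candidates for $X$, while a rapidly oscillating function leaves many. Moreover, for variables confined to a curve such as a circle, the theorem gives no constant above $2/3$. We therefore ask how small the norm can be when each variable determines the other up to a given number of values.

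The two directional parts of the norm have since been studied separately [5, 16], and they are the population values of Chatterjee's rank correlation [3]. Sharp inequalities are known in terms of measures of concordance [2, 11] and under maximal asymmetry [6]. Siburg [13] splits off a monotone part of $\omega$, and Limbach [9] relates the atoms of conditional distributions to dependence functions derived from Chatterjee's coefficient. To our knowledge, no sharp bound in terms of the number of values has been given.

Suppose that the conditional distribution of $Y$ given $X$ has on average at most $m$ support points, and that of $X$ given $Y$ at most $n$, where $m,n\in[1,\infty]$. We prove the sharp inequality

$$\|C\|^2\ge\frac23+\frac{\kappa(m)+\kappa(n)}6, \tag{1}$$

and we determine the exact range of the norm and all cases of equality. The function $\kappa$ is defined by a convex minimization problem. It satisfies $\kappa(1)=1$, $\kappa(2)=0.19259\ldots$, $\kappa(\infty)=0$, and

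$$\frac1{2(n-1/3)^2}\le\kappa(n)\le\frac1{2(n-4/9)^2}\qquad(2\le n<\infty). \tag{2}$$

The constants $2/3$, $5/6$ and $1$ of [14] correspond to $(m,n)=(\infty,\infty)$, $(1,\infty)$ and $(1,1)$.

The extremal functions for $m=1<n<\infty$ have jumps, and continuity changes the answer. If $Y=f(X)$ with $f$ continuous on an interval, and $n<\infty$ is the expected number of preimages of $Y$ in that interval, we show that

$$\|C\|^2\ge\frac56+\frac1{6n^2}. \tag{3}$$

This is sharp for every integer $n$. Asymptotically, continuity thus doubles the gain over $5/6$. We have no closed form for $\kappa(n)$ when $n>2$, and we do not determine the best form of (3) for non-integer $n$.

Several ideas come from elsewhere. Minimizing one directional part of the norm can be read as randomized quantization of a uniform source with uniform output. That problem is posed for general sources in [12], and dithering followed by a transformation was proposed for it in [8]. On the circle, where there is no boundary, dithering was studied in [15] and proved optimal in [17]. Our extremal copulas are of the dithered type, and the moving average (12) is a continuous version of one in [17, Section IV]. The functional defining $\kappa$ is a nonlocal $p$-Dirichlet energy with $p=3$; see [1]. The proof of (3) combines the classical ground state substitution for Hardy's inequality with an estimate for sawtooth functions of the kind used by Kohn and Müller [7].

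Section 2 introduces the multiplicities of a copula. Section 3 analyzes the variational problem and constructs the extremal copulas. The inequalities (1) and (3) are proved in Section 4, and Section 5 illustrates them.

## 2 Copulas and their multiplicities

We write $I=[0,1]$, $\mathfrak C$ for the set of bivariate copulas, $P(u,v)=uv$ and $C^\top(u,v)=C(v,u)$; see [10] for background. A random variable is called continuous if its distribution function is continuous. For continuous $X,Y$ with copula $C$, the pair $U=F_X(X)$, $V=F_Y(Y)$ has distribution function $C$.

Let $\mu_v$ be the conditional distribution of $U$ given $V=v$, and let $F_v$ be its distribution function. Then $\partial_2C(u,v)=F_v(u)$ a.e. and $\int_0^1F_v(u)\,dv=u$. Put

$$\xi_2(C)=6\int_{I^2}(F_v(u)-u)^2\,du\,dv=1-6\int_{I^2}F_v(u)(1-F_v(u))\,du\,dv \tag{4}$$

and $\xi_1(C)=\xi_2(C^\top)$. These are Chatterjee's coefficients in the two directions. They lie in $[0,1]$, each vanishes only for $C=P$, and

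$$\|C\|^2=\frac23+\|C-P\|^2=\frac23+\frac{\xi_1(C)+\xi_2(C)}6 . \tag{5}$$

In particular, $\omega^2=(\xi_1+\xi_2)/2$.

We also use the associative product $(A*B)(u,v)=\int_0^1\partial_2A(u,t)\,\partial_1B(t,v)\,dt$ of [4]. It is the distribution function of $(U,V)$ whenever $(U,W)\sim A$, $(W,V)\sim B$, and $U,V$ are conditionally independent given $W$.

**Definition 1** *The* multiplicities *of a copula $C$ are*

$$N_2(C)=\int_0^1\#\operatorname{supp}\mu_v\,dv,\qquad N_1(C)=N_2(C^\top).$$

*For $m,n\in[1,\infty]$, let $\mathfrak C_{m,n}=\{C\in\mathfrak C\mid N_1(C)\le m,\ N_2(C)\le n\}$.*

The probability measures on $I$ with at most $k$ support points form a weakly closed set. Hence $\mu\mapsto\#\operatorname{supp}\mu$ is lower semicontinuous, and the integrand is measurable.

**Proposition 2** *Let $X,Y$ be continuous random variables with copula $C$.*

*(i) $N_2(C)$ is the expected number of support points of the conditional distribution of $X$ given $Y$. The same holds for $N_1(C)$ with $X$ and $Y$ interchanged.*

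*(ii) $N_1(C)=1$ if and only if $Y$ is completely dependent on $X$. If $Y=f(X)$ with $f$ at most $n$-to-one, then $C\in\mathfrak C_{1,n}$.*

*(iii) Each $\mathfrak C_{m,n}$ is closed in $\mathfrak C$ for the Sobolev distance.*

**PROOF.** Almost surely, $X=F_X^{-1}(U)$ and $Y=F_Y^{-1}(V)$, with the quantile functions as inverses. So conditioning on $Y$ is the same as conditioning on $V$, and the conditional distributions of $X$ and $U$ are a.s. images of each other. Taking an image does not increase a finite number of support points. This proves (i), and (ii) follows.

If $\|C_k-C\|\to0$, then along a subsequence $F_v^{(k)}\to F_v$ in $L^2(I)$ for a.e. $v$. For these $v$ the conditional distributions converge weakly. Lower semicontinuity and Fatou's lemma give $N_2(C)\le\sup_kN_2(C_k)$. The same argument applies to $N_1$. □

## 3 A variational problem on the line

Throughout this section, $n\in[1,\infty)$ is a real number and $\ell=n-1$.

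**Definition 3** *Let $\mathcal A_n$ be the set of bounded measurable functions $\Phi:\mathbb R\to\mathbb R$ with $\Phi=0$ on $(-\infty,0)$ and $\Phi=1$ on $(\ell,\infty)$. Define*

$$\mathcal E(\Phi)=2\int_0^1\!\int_{\mathbb R}|\Phi(r+t)-\Phi(r)|^3\,dr\,dt,\qquad \kappa(n)=\inf_{\Phi\in\mathcal A_n}\mathcal E(\Phi),$$

*and set $\kappa(\infty)=0$.*

For $n=1$ the only competitor, up to null sets, is $\Phi=\mathbf 1_{[0,\infty)}$. Hence $\kappa(1)=1$.

For nondecreasing $\Phi\in\mathcal A_n$, write

$$p(s)=\Phi(s)-\Phi(s-1),\qquad g(r)=\int_r^{r+1}p(s)\,ds=\int_0^1\big(\Phi(r+t)-\Phi(r-t)\big)\,dt .$$

With $x=\Phi(r)$ and $y=\Phi(r+t)$, we have

$$(y-x)^3=y^3-x^3-3\big(x(1-x)y-y(1-y)x\big),\qquad \int_{\mathbb R}(y^3-x^3)\,dr=t .$$

Integrating, and shifting $r$ in the last product, we obtain

$$\mathcal E(\Phi)=1-6\int_{\mathbb R}\Phi(r)(1-\Phi(r))\,g(r)\,dr . \tag{6}$$

**Lemma 4** *Let $n>1$. Up to null sets, $\mathcal E$ has a unique minimizer $\Phi$ in $\mathcal A_n$. It can be chosen Lipschitz continuous and strictly increasing on $[0,\ell]$, with $0<\Phi(0)<\Phi(\ell)<1$ and $\Phi(\ell-r)=1-\Phi(r)$. Moreover, $p>0$ on $(0,n)$, and*

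$$2\Phi(r)g(r)=\int_r^{r+1}\big(\Phi(s)+\Phi(s-1)\big)p(s)\,ds\qquad(0\le r\le\ell). \tag{7}$$

**PROOF.** Truncation to $[0,1]$ does not increase $\mathcal E$. The $[0,1]$-valued functions form a closed bounded convex subset of $L^3(0,\ell)$, on which $\mathcal E$ is convex and continuous. So a minimizer $\Phi$ with values in $[0,1]$ exists.

By strict convexity of $|x|^3$, the difference $\psi$ of two minimizers satisfies $\psi(r+t)=\psi(r)$ for a.e. $(r,t)\in\mathbb R\times(0,1)$. Since $\psi$ vanishes on $(-\infty,0)$, it vanishes a.e. Uniqueness also gives the symmetry.

Monotonicity follows by the usual comparison with translates. Convexity of $|x|^3$ implies

$$\mathcal E(\Phi\wedge\Psi)+\mathcal E(\Phi\vee\Psi)\le\mathcal E(\Phi)+\mathcal E(\Psi).$$

Take $\Psi=\Phi(\cdot+h)$ with $h>0$. Both $\Phi\wedge\Psi$ and $(\Phi\vee\Psi)(\cdot-h)$ belong to $\mathcal A_n$, so both are minimizers. Thus $\Phi\le\Phi(\cdot+h)$ a.e. for every $h>0$, and $\Phi$ has a nondecreasing representative. We choose it right-continuous at $0$ and left-continuous at $\ell$.

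Variations supported in $[0,\ell]$ give, for a.e. $r\in(0,\ell)$,

$$\int_r^{r+1}(\Phi(s)-\Phi(r))^2\,ds=\int_{r-1}^r(\Phi(s)-\Phi(r))^2\,ds . \tag{8}$$

Factoring the difference of squares shows that (8) is equivalent to (7).

Suppose that $\Phi$ equals a constant $c$ on a nonempty interval $(a,b)\subset(0,\ell)$, chosen maximal. On this interval the two sides of (8) have the derivatives $(\Phi(r+1)-c)^2$ and $-(\Phi(r-1)-c)^2$ a.e., so both derivatives vanish. By monotonicity, $\Phi=c$ on $(a-1,b+1)$. Maximality forces $(a,b)=(0,\ell)$, and then $c=0$ and $c=1$, a contradiction. Hence $\Phi$ is strictly increasing on $[0,\ell]$.

It follows that $p>0$ on $(0,n)$ and $g>0$ on $[0,\ell]$. By (7), the monotone function $\Phi$ agrees a.e. on $[0,\ell]$ with a Lipschitz function. It therefore agrees with it on all of $[0,\ell]$, and (7) and (8) hold everywhere there. Finally, (8) at $r=0$ reads $\int_0^1(\Phi-\Phi(0))^2=\Phi(0)^2$. Thus $\Phi(0)>0$, and $\Phi(\ell)<1$ by symmetry. □

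**Theorem 5** *(i) For $1\le n\le2$, let $\theta\in[0,\pi/2)$ be the unique solution of*

$$\frac{\theta+\sin\theta}{1+\cos\theta}=\frac{n-1}{3-n}. \tag{9}$$

*Then*

$$\kappa(n)=1-\frac{3(\theta+2\sin\theta+\sin\theta\cos\theta)}{(1+\cos\theta+\theta+\sin\theta)^2}. \tag{10}$$

*For $n=2$ one has $\theta=0.87435\ldots$ and*

$$\kappa(2)=1-\frac{3(1+\sin\theta)}{4(1+\cos\theta)}=0.19259\ldots$$

*(ii) The bounds (2) hold. In particular, $2n^2\kappa(n)\to1$ as $n\to\infty$.*

**PROOF.** (i) The left side of (9) is strictly increasing, and the case $n=1$ is clear. Let $0<\ell\le1$ and let $\Phi$ be the minimizer. For $0<r<\ell$ we have $\Phi(r-1)=0$ and $\Phi(r+1)=1$. Hence $g'=1-2\Phi$, and (7) gives $(2\Phi g)'=1-2\Phi^2$. In terms of $w=2\Phi-1$,

$$g'=-w,\qquad gw'=\tfrac12(1+w^2).$$

So $g(1+w^2)$ is a constant $2\rho>0$. Substituting $w=\tan(\varphi/2)$ yields

$$g=\rho(1+\cos\varphi),\qquad dr=\rho(1+\cos\varphi)\,d\varphi . \tag{11}$$

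By symmetry, $\varphi$ runs over an interval $[-\theta,\theta]$, with $\theta<\pi/2$, and $g(0)=\int_0^1\Phi=1-\ell/2$. Therefore

$$\rho(\theta+\sin\theta)=\ell/2,\qquad \rho(1+\cos\theta)=1-\ell/2 .$$

This gives (9) and $\rho^{-1}=1+\cos\theta+\theta+\sin\theta$. Since $\Phi(1-\Phi)=\cos\varphi/(2+2\cos\varphi)$, formula (6) becomes

$$\kappa(n)=1-3\rho^2\int_{-\theta}^\theta\cos\varphi\,(1+\cos\varphi)\,d\varphi,$$

which is (10).

(ii) Now $\ell\ge1$. The function equal to $(r+a)/(\ell+2a)$ on $[0,\ell]$, with $a>0$, has energy

$$\frac{2}{(\ell+2a)^3}\int_0^1\Big((\ell-t)t^3+\frac{(a+t)^4-a^4}{2}\Big)dt=\frac{\ell+2a+4a^2(1+a)-2/5}{2(\ell+2a)^3}.$$

For $a=5/18$ we have $4a^2(1+a)<2/5$ and $\ell+2a=n-4/9$. This proves the upper bound.

For the lower bound we test against a flow, as in Thomson's principle. Let $q(x)=(1+x+x^2)/3$, the mean of $t^2$ over $x<t<1$. On $\Omega=\{(r,t)\mid 0<t<1,\ -t<r<\ell\}$, define

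$$j(r,t)=\begin{cases}q(r+t)&\text{if } r<0,\\ t^2&\text{if } 0\le r\le\ell-t,\\ q(\ell-r)&\text{if } r>\ell-t.\end{cases}$$

In the first region, the increment $\Phi(r+t)-\Phi(r)$ of the minimizer depends only on $x=r+t$. In the third it depends only on $x=\ell-r$. In both, $t$ ranges over $(x,1)$ for fixed $x$. Consequently,

$$\int_\Omega j\cdot\big(\Phi(r+t)-\Phi(r)\big)=\int_\Omega t^2\big(\Phi(r+t)-\Phi(r)\big)=\int_0^1t^3\,dt=\frac14 .$$

Hölder's inequality gives $\kappa(n)\ge\frac12\big(4\int_\Omega j^{3/2}\big)^{-2}$. Here $4\int_\Omega j^{3/2}=\ell-4/5+8Q$, where

$$Q=\int_0^1(1-x)q(x)^{3/2}dx=\frac{111}{640}-\frac{127\sqrt3}{5760}+\frac{9\sqrt3}{256}\log\Big(1+\frac2{\sqrt3}\Big)=0.1819\ldots<\frac{11}{60}.$$

Thus $4\int_\Omega j^{3/2}<\ell+2/3=n-1/3$. □

We next turn the minimizer into a copula. From now on $\Phi$ denotes the minimizer for the given $n$, with $\Phi=\mathbf 1_{[0,\infty)}$ if $n=1$. The function

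$$G(s)=\int_{s-1}^s\Phi(r)\,dr \tag{12}$$

is an increasing homeomorphism from $[0,n]$ onto $I$. It satisfies $G'=p$ a.e. and $G(r+1)-G(r)=g(r)$. Put

$$f_n(u)=G^{-1}(u)\bmod1 .$$

Call $t\in(0,1)$ *regular* if $n-t\notin\mathbb Z$. For regular $t$, define the probability measure

$$\pi_t=\pi^{(n)}_t=\sum_{k\ge0,\ t+k<n}p(t+k)\,\delta_{G(t+k)} .$$

Its distribution function equals $\Phi(t+k)$ between the consecutive atoms $G(t+k)$ and $G(t+k+1)$. Note that $f_n=t$ on the support of $\pi_t$.

**Lemma 6** *If $U$ is uniform on $I$, then so is $f_n(U)$, and the conditional distribution of $U$ given $f_n(U)=t$ is $\pi_t$. The copula $L_n$ of $(U,f_n(U))$ satisfies $N_1(L_n)=1$, $N_2(L_n)=n$ and $\xi_2(L_n)=\kappa(n)$.*

**PROOF.** The variable $G^{-1}(U)$ has density $p$, and $\sum_kp(t+k)=1$. This gives the first two claims. The mean number of integers $k\ge0$ with $t+k<n$ is $n$. Finally, (4) and (6) yield

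$$\xi_2(L_n)=1-6\int_0^1\sum_k\Phi(t+k)\big(1-\Phi(t+k)\big)g(t+k)\,dt=\mathcal E(\Phi).\qquad\square$$

The following inequality lets us compare the measures $\pi_t$ with all finitely supported measures. Define $\alpha\le\beta$ on $I$ by

$$\alpha(G(s))=\Phi(s-1),\qquad\beta(G(s))=\Phi(s)\qquad(0\le s\le n).$$

Let $\Sigma$ be the finite set of points $G(s)$ with $s\in[0,n]$ and $s\in\mathbb Z$ or $n-s\in\mathbb Z$.

**Lemma 7** *Let $n>1$. There is a constant $M>0$ such that every probability measure $\mu$ on $I$ with $k<\infty$ support points and distribution function $F$ satisfies*

$$\int_0^1(F-\alpha)(F-\beta)\,du\ge-(k-1)M . \tag{13}$$

*If $\mu(\Sigma)=0$, equality holds if and only if $\mu=\pi_t$ for a regular $t$.*

**PROOF.** For $c\in I$, the negative part of $(c-\alpha)(c-\beta)$ has the integral

$$H(c)=\int_0^1(\beta-c)_+(c-\alpha)_+\,du .$$

The function $H$ is continuous, and $H(0)=H(1)=0$.

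Let $0<c<1$, and let $r=r(c)$ be the point of $[0,\ell]$ at which $\Phi(r)$ is closest to $c$. By Lemma 4, each of $\alpha,\beta$ takes the value $c$ at most once. Moreover, $\{\alpha<c<\beta\}$ is the interval with endpoints $G(r)$ and $G(r+1)$. Differentiating under the integral, substituting $u=G(s)$ and using (7), we find

$$H'(c)=\int_r^{r+1}\big(\Phi(s)+\Phi(s-1)-2c\big)p(s)\,ds=2\big(\Phi(r)-c\big)g(r).$$

This is positive for $c<\Phi(0)$, zero on $[\Phi(0),\Phi(\ell)]$, and negative for $c>\Phi(\ell)$. So $H$ attains its maximum $M>0$ exactly on $[\Phi(0),\Phi(\ell)]$.

Let $x_1<\dots<x_k$ be the atoms of $\mu$, and put $x_0=0$, $x_{k+1}=1$. On $(x_i,x_{i+1})$ the function $F$ equals $c_i$, where $0=c_0<c_1<\dots<c_k=1$. Hence

$$\int_0^1(F-\alpha)(F-\beta)\,du=\sum_{i=0}^k\int_{x_i}^{x_{i+1}}(c_i-\alpha)(c_i-\beta)\,du\ge-\sum_{i=1}^{k-1}H(c_i)\ge-(k-1)M .$$

To discuss equality, write $x_i=G(s_i)$. The term $i=0$ vanishes exactly when $s_1\le1$, and the term $i=k$ exactly when $s_k\ge\ell$. For $0<i<k$ the integrand is nonzero a.e. The $i$-th term therefore equals $-M$ exactly when $c_i=\Phi(r)$ and $(s_i,s_{i+1})=(r,r+1)$ for some $r\in[0,\ell]$. If $\mu(\Sigma)=0$, these conditions together say that $s_1$ is regular and $\mu=\pi_{s_1}$. □

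## 4 The Sobolev norm under finite multiplicity

We first treat one direction of dependence.

**Lemma 8** *Let $1\le n<\infty$, and let $C$ be a copula with $N_2(C)\le n$. Then $\xi_2(C)\ge\kappa(n)$. Equality holds if and only if $\mu_v=\pi^{(n)}_{\tau(v)}$ for a.e. $v$, where $\tau$ is a Borel function with regular values.*

*Any copula whose conditional distributions have this form satisfies $N_2(C)=n$ and $f_n(U)=\tau(V)$ a.s.*

**PROOF.** Suppose first that $\mu_v=\pi_{\tau(v)}$ a.e. Then $f_n(U)=\tau(V)$ a.s., so $\tau(V)$ is uniform. By Lemma 6, $N_2(C)=n$ and $\xi_2(C)=\kappa(n)$.

If $n=1$, then almost every $\mu_v$ is a point mass and $\pi_t=\delta_t$, so nothing more is needed. Let $n>1$ and $K=\int_0^1(u-\alpha)(\beta-u)\,du$. We have

$$(F_v-\alpha)(F_v-\beta)=(F_v-u)^2+(F_v-u)(2u-\alpha-\beta)-(u-\alpha)(\beta-u),$$

and the middle term integrates to zero in $v$. Thus Lemma 7 gives

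$$\frac{\xi_2(C)}6=K+\int_{I^2}(F_v-\alpha)(F_v-\beta)\,du\,dv\ge K-(N_2(C)-1)M\ge K-(n-1)M .$$

For $C=L_n$ both inequalities are equalities, so the right side is $\kappa(n)/6$.

If $\xi_2(C)=\kappa(n)$, then almost every $\mu_v$ gives equality in (13). Since $U$ is uniform, $\mu_v(\Sigma)=0$ for a.e. $v$. Hence $\mu_v=\pi_{\tau(v)}$ a.e., where $\tau(v)=\int f_n\,d\mu_v$ is measurable. □

Applying the lemma to $L_{n'}$ with $n'<n$ shows that $\kappa$ is strictly decreasing. We can now prove the first of our two main results.

**Theorem 9** *Let $m,n\in[1,\infty]$ and*

$$b(m,n)=\frac23+\frac{\kappa(m)+\kappa(n)}6 .$$

*(i) Every $C\in\mathfrak C_{m,n}$ satisfies $\|C\|^2\ge b(m,n)$.*

*(ii) If $m,n<\infty$, equality holds if and only if*

$$C=L_n*S*L_m^\top$$

*for a copula $S$ of m.c.d. variables. Every such product belongs to $\mathfrak C_{m,n}$.*

*(iii) The set $\{\|C\|^2\mid C\in\mathfrak C_{m,n}\}$ equals $(b(m,n),1]$ if exactly one of $m,n$ is infinite. In all other cases it equals $[b(m,n),1]$.*

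**PROOF.** Assertion (i) follows from (5) and Lemma 8, applied to $C$ and $C^\top$.

For (ii), let $S$ be a copula of m.c.d. variables and $(W_1,W_2)\sim S$. Given this pair, draw $U$ and $V$ independently from $\pi^{(n)}_{W_1}$ and $\pi^{(m)}_{W_2}$. By Lemma 6, $(U,V)$ has the distribution function $C=L_n*S*L_m^\top$. The variable $V$ determines $W_2=f_m(V)$, and hence $W_1$. So the conditional distribution of $U$ given $V$ is $\pi^{(n)}_{W_1}$. Lemma 8 gives $N_2(C)=n$ and $\xi_2(C)=\kappa(n)$. Likewise, $N_1(C)=m$ and $\xi_1(C)=\kappa(m)$.

Conversely, let $C\in\mathfrak C_{m,n}$ attain the bound, and put $W_1=f_n(U)$, $W_2=f_m(V)$. Both directions give equality in Lemma 8. Thus $W_1=\tau(V)$ and $W_2=\sigma(U)$ a.s. for Borel functions $\tau,\sigma$, and $U$ has the conditional distribution $\pi^{(n)}_{W_1}$ given $V$. Since $W_2$ is a function of $V$,

$$W_2=\mathbb E[\sigma(U)\mid V]=\int\sigma\,d\pi^{(n)}_{W_1}\quad\text{a.s.}$$

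So $W_2$ is a function of $W_1$. By symmetry, $W_1$ and $W_2$ are m.c.d.; let $S$ be their copula.

As $W_1$ is a function of $W_2$, the pair $(W_1,V)$ has the copula $S*L_m^\top$. Furthermore, $W_1$ is a function of $V$, and the conditional distribution of $U$ given $V$ depends only on $W_1$. Hence $U$ and $V$ are conditionally independent given $W_1$, and $C=L_n*S*L_m^\top$.

For (iii), the upper bound $1$ follows from (4) and (5). Given $C\in\mathfrak C_{m,n}$ and $a\in I$, let $C_a$ be the ordinal sum that places a rescaled copy of $C$ on $[0,a]^2$ and the remaining mass on the diagonal. Then $N_i(C_a)\le N_i(C)$ for $i=1,2$, and (4) gives

$$1-\|C_a\|^2=a^2(1-\|C\|^2).$$

So the set in question is an interval with right endpoint $1$, which it contains. For finite $m,n$ it contains $b(m,n)$ by (ii). For $m=n=\infty$ it contains $\|P\|^2=2/3$.

Finally, let $m<\infty=n$; the remaining case is symmetric. Equality in (i) would require $\xi_2(C)=0$, that is, $C=P$, whereas $N_1(P)=\infty$. On the other hand, $\mathfrak C_{m,n'}\subset\mathfrak C_{m,\infty}$ for finite $n'$, and $b(m,n')\to b(m,\infty)$ as $n'\to\infty$ by Theorem 5. □

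The second main result concerns continuous functions. For an integer $n\ge1$, let

$$z_n(u)=\operatorname{dist}(nu,2\mathbb Z),\qquad u\in I,$$

be the zigzag map with $n$ linear pieces.

**Theorem 10** *Let $X$ be a continuous random variable with values in an interval $J$, and let $f:J\to\mathbb R$ be continuous. Suppose that $Y=f(X)$ is a continuous random variable. Put $N(y)=\#\{x\in J\mid f(x)=y\}$, and assume that $n=\mathbb E\,N(Y)<\infty$. Then the copula $C$ of $X$ and $Y$ satisfies*

$$\|C\|^2\ge\frac56+\frac16\,\mathbb E\big[N(Y)^{-2}\big]\ge\frac56+\frac1{6n^2}.$$

*The outer terms are equal if and only if $n$ is an integer and either $V=z_n(U)$ a.s. or $V=1-z_n(U)$ a.s.*

Here $N$ counts all preimages in $J$, including those outside the support of $X$. By Banach's indicatrix theorem, $n$ is the total variation of $F_Y\circ f$ on $J$.

**PROOF.** Since $\xi_1(C)=1$, the first inequality amounts to $\xi_2(C)\ge\mathbb E[N(Y)^{-2}]$. The second is Jensen's inequality.

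*Step 1: a Hardy identity.* Let $D=C-P$. This function is Lipschitz, and $|D(u,v)|\le\min(v,1-v)$. The function

$$a(v)=\frac{1-2v}{2v(1-v)}\qquad\text{satisfies}\qquad a'+a^2=-\frac1{4v^2(1-v)^2}.$$

Consequently,

$$(\partial_2D)^2=(\partial_2D-aD)^2+\Big(\frac D{2v(1-v)}\Big)^2+\partial_2(aD^2)\quad\text{a.e.}$$

The last term integrates to zero in $v$, because $aD^2\to0$ as $v\to0$ and as $v\to1$. Thus

$$\xi_2(C)=6\int_{I^2}(h_1^2+h_2^2)\,du\,dv, \tag{14}$$

where

$$h_1=F_v(u)-u-a(v)D(u,v),\qquad h_2=\frac{D(u,v)}{2v(1-v)} .$$

*Step 2: the level sets.* The values taken by $f$ at local extrema or at endpoints of $J$ form a countable set, which $Y$ avoids a.s. Hence, for a.e. $v$, the point $y=F_Y^{-1}(v)$ has the following properties:

- it has finitely many preimages $t_1<\dots<t_k$, with $k=N(y)\ge1$;
- the function $f-y$ changes sign at each $t_i$;
- the conditional distribution of $X$ given $Y=y$ is carried by these points.

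Fix such a $v$. Put $x_i=F_X(t_i)$, $x_0=0$ and $x_{k+1}=1$. For $0\le i\le k$, let $J_i=(x_i,x_{i+1})$, possibly empty, and let $l_i$ be its length. Call $i$ *low* if $f<y$ on the corresponding component of $J\setminus f^{-1}(y)$, and *high* otherwise. Low and high indices alternate.

The event $\{V\le v\}$ coincides a.s. with the event that $U$ lies in a low interval. So the low intervals have total length $v$, and $D(\cdot,v)$ has slope $1-v$ on them and slope $-v$ on the high intervals. The function $F_v$ is constant on each $J_i$, with value $0$ on $J_0$ and $1$ on $J_k$.

It follows that $h_1(\cdot,v)$ and $h_2(\cdot,v)$ are affine on each $J_i$, with the following slopes.

| | low $i$ | high $i$ |
|---|---|---|
| $h_1$ | $-1/(2v)$ | $-1/(2(1-v))$ |
| $h_2$ | $1/(2v)$ | $-1/(2(1-v))$ |

The affine pieces on $J_0$ vanish at $u=0$, and those on $J_k$ vanish at $u=1$.

*Step 3: the estimate.* On an interval of length $l$, the square of an affine function with slope $\sigma$ has integral at least $\sigma^2l^3/12$. The integral equals $\sigma^2l^3/3$ if the function vanishes at an endpoint.

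Put $w_0=w_k=1/2$ and $w_i=1$ otherwise. By alternation, the weights of the low indices sum to $k/2$, and so do those of the high indices. Jensen's inequality gives

$$\sum_{i\text{ low}}\frac{l_i^3}{w_i^2}\ge\frac{4v^3}{k^2},\qquad\sum_{i\text{ high}}\frac{l_i^3}{w_i^2}\ge\frac{4(1-v)^3}{k^2}. \tag{15}$$

Therefore, for $j=1,2$,

$$\int_0^1h_j(u,v)^2\,du\ge\frac1{12}\Big(\frac1{4v^2}\cdot\frac{4v^3}{k^2}+\frac1{4(1-v)^2}\cdot\frac{4(1-v)^3}{k^2}\Big)=\frac1{12k^2}.$$

Inserting this into (14) proves $\xi_2(C)\ge\mathbb E[N(Y)^{-2}]$.

*Step 4: equality.* Suppose that $\xi_2(C)=1/n^2$. Then $N(Y)=n$ a.s., so $n$ is an integer, and (15) holds with equality for a.e. $v$. This means that $l_i=2w_iv/n$ for low $i$ and $l_i=2w_i(1-v)/n$ for high $i$. Up to finitely many points, the union of the low intervals is then

$$A_v=\{z_n\le v\}\qquad\text{or}\qquad B_v=\{1-z_n\le v\}.$$

For $v,v'\in(0,1)$, the set $A_v\setminus B_{v'}$ contains a neighborhood of $0$ in $I$, and $B_{v'}\setminus A_v$ contains a neighborhood of $1/n$ in $I$. Since the events $\{V\le v\}$ are nested, the same alternative occurs for a.e. $v$. Using a countable dense set of such $v$, we conclude that $V=z_n(U)$ a.s. or $V=1-z_n(U)$ a.s.

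Conversely, in these two cases $\mu_v$ is uniform on the $n$ preimages of $v$, and $F_v=i/n$ on $J_i$. Hence

$$\int_0^1(F_v(u)-u)^2\,du=\frac{v^3+(1-v)^3}{3n^2},$$

and $\xi_2(C)=1/n^2$. □

**Corollary 11** *Let $X$ and $Y$ be continuous random variables.*

*(i) If $Y=f(X)$ for a polynomial $f$ of degree $n\ge1$, then*

$$\omega(X,Y)^2\ge\frac12+\frac1{2n^2}.$$

*Equality holds when $f$ is the Chebyshev polynomial $T_n$ and $X$ has the arcsine distribution on $[-1,1]$.*

*(ii) If $R(X,Y)=0$ a.s. for a polynomial $R$ of degree $n\ge1$ in $x$ and $m\ge1$ in $y$, then*

$$\omega(X,Y)^2\ge\frac{\kappa(m)+\kappa(n)}2 .$$

**PROOF.** The bound in (i) follows from Theorem 10, since $N\le n$. For $X=-\cos\pi U$ we have $T_n(X)=(-1)^n\cos(\pi z_n(U))$, which is a strictly monotone function of $z_n(U)$. This gives equality.

In (ii), the equation $R(\cdot,y)=0$ has at most $n$ solutions for all but finitely many $y$, and similarly in the other variable. So $C\in\mathfrak C_{m,n}$ by Proposition 2, and Theorem 9 applies. □

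The next statement extends [14, Corollary 11] to all multiplicities and makes it quantitative.

**Corollary 12** *Let $m,n\in[1,\infty]$. If copulas $C_k\in\mathfrak C_{m,n}$ converge to a copula $C$ in the Sobolev norm, then $C\in\mathfrak C_{m,n}$. The Sobolev distance from $P$ to $\mathfrak C_{m,n}$ equals $\big((\kappa(m)+\kappa(n))/6\big)^{1/2}$.*

**PROOF.** Combine Proposition 2 (iii), Theorem 9 (iii) and (5). □

## 5 Examples and comparisons

**Example 13** In [14, Example 15] the norm is computed for a one-parameter family of tent maps. The smallest value in that family is $\|C\|^2=7/8$, at the symmetric tent. Theorem 10 shows that $7/8$ is in fact the minimum over all continuous functions on an interval with at most two preimages on average, and over all admissible distributions of $X$.

Without continuity, the minimum over $\mathfrak C_{1,2}$ is

$$\frac56+\frac{\kappa(2)}6=0.86543\ldots$$

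It is attained by $f_2$. Let $\theta$ solve $\theta+\sin\theta=1+\cos\theta$, and put $\rho=1/(2+2\cos\theta)$. By (11) and the identity $G(v)+G(v+1)=v+1/2$ for $v\in I$, the graph of $f_2$ consists of the two arcs

$$v=\frac12+\rho(\varphi+\sin\varphi),\qquad u=\frac14+\frac v2\pm\frac\rho2(1+\cos\varphi),\qquad|\varphi|<\theta .$$

These are affine images of an arc of a cycloid.

**Example 14** Let $n\ge2$ be an integer and $V=nU\bmod1$. For $u\in(i/n,(i+1)/n)$, the variable $F_V(u)$ takes the values $i/n$ and $(i+1)/n$ and has mean $u$. Its variance is $(u-i/n)((i+1)/n-u)$, so $\xi_2=1/n^2$, as for the zigzag map.

The zigzag map is optimal among continuous $n$-to-one functions. In contrast, $nu\bmod1$ is never optimal among measurable ones, because $\kappa(n)<1/n^2$ by (2). The table lists the least possible value of $6\|C\|^2-5$ when $Y=f(X)$ and $f$ is at most $n$-to-one.

| $n$ | bound from [14] | $f$ measurable | $f$ continuous on an interval |
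|---|---|---|---|
| $2$ | $0$ | $0.19259\ldots$ | $1/4$ |
| $3$ | $0$ | between $0.0703$ and $0.0766$ | $1/9$ |
| $10$ | $0$ | between $0.00535$ and $0.00548$ | $1/100$ |

**Example 15** Let $X$ and $Y$ be continuous random variables such that $(X,Y)$ lies a.s. on an ellipse. In general neither is a function of the other, and [14, Theorem 9] yields only $\omega(X,Y)>0$. Corollary 11 gives

$$\omega(X,Y)\ge\sqrt{\kappa(2)}=0.4388\ldots,$$

however the mass is distributed along the curve. For comparison, the uniform distribution on a circle has $\omega=1/2$. The constant $\sqrt{\kappa(2)}$ is attained in $\mathfrak C_{2,2}$ by $L_2*L_2^\top$; we do not claim that it is attained on an ellipse.
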